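# Learning Probabilistic Trees under Dependent Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Aiello and Mihail [AM91] showed that probabilistic decision trees in which no variable is repeated are learnable in polynomial time under the uniform distribution. They asked whether the assumption on the distribution can be removed.

We show that neither uniformity nor independence is needed. It suffices that the probability of each input bit, given all the others, is bounded away from 0 and 1 and can be estimated. Under every such distribution, probabilistic decision trees in which each variable occurs a bounded number of times are learnable in *polynomial time* from random examples. This covers all unknown Markov random fields of bounded order and width, and hence bounded-degree Ising models at every fixed temperature. The tree and the field are both worst-case, and no decay of correlations is assumed.

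We also show that, for statistical query algorithms, none of the hypotheses can be dropped. In particular, if the conditional probabilities are unavailable, trees with no repeated variable have complexity $n^{\Omega(\log n)}$, even when every input has probability within a factor $1\pm n^{-1/6}$ of uniform.

## 1 Introduction

Statisticians have long known that the average effect of a treatment can be measured without an experiment. It is enough to know the probability with which each subject was treated, and to weight the observations accordingly [HT52]. On the uniform $n$-cube, the average effect of an input bit is twice a first-level Fourier coefficient. When the bits become dependent, orthogonality is lost, but average effects can still be measured. We show that they suffice to learn trees.

A *probabilistic concept* [KS94] is a function $p$ from the $n$-cube to $[0,1]$. The learner sees random inputs $x$, each with a label that equals 1 with probability $p(x)$, and must approximate $p$. A *probabilistic decision tree* is a decision tree whose leaves carry numbers in $[0,1]$. It is *read-$k$* if each variable labels at most $k$ nodes.

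Aiello and Mihail [AM91] learned read-once probabilistic trees under the uniform distribution by locating their significant Fourier coefficients. Their main open problem was to find a distribution-free extension, or evidence against one. Some assumption on the distribution is needed if the read-once condition is to help at all. When variables may be exact copies of each other, every node of an arbitrary tree can be given its own copy [KLPV87]. Arbitrary boolean trees can be learned in quasi-polynomial time [EH89], and there is cryptographic evidence against polynomial time [V26]. The question is therefore how much dependence can be tolerated.

Call a distribution *$\alpha$-unbiased* if each bit takes each value with probability at least $\alpha$, whatever the other bits are. This excludes exact copies, but it allows strong correlations among all the bits at once. A *predictor* estimates the probability of one bit from the others, a task that involves no labels.

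Our main result is that, *given a predictor, read-$k$ probabilistic trees with $L$ leaves are learnable under every $\alpha$-unbiased distribution in time*
$$n^{O(k)}\,L^{O(\log(1/\alpha))}\,\epsilon^{-O(1)}$$
(Theorem 3.8). Since $L\le kn+1$, this is polynomial for fixed $k$ and $\alpha$. It remains quasi-polynomial when $k$ is logarithmic and $\alpha$ is inverse polynomial. For Markov random fields a predictor can be learned from samples. We thus obtain a *polynomial-time algorithm under every unknown Markov random field of bounded order and width* (Theorem 4.1).

We then give the negative side, in the statistical query model. *Without a predictor, the theorem of Aiello and Mihail fails even for distributions that are pointwise within $1\pm n^{-1/6}$ of uniform* (Theorem 5.2). With an exact predictor, the exponent must still grow with $1/\alpha$ (Theorem 5.3) and with $k$.

The algorithm measures the effect of one variable on the inputs that satisfy a few conditions. With the right conditions, this effect comes from a single node, and it vanishes when any literal on the path to that node is violated. This exposes the path, provided the effect does not also vanish by accident. Under dependent inputs such accidents are the main difficulty, because positive and negative contributions can cancel. Lemma 3.3 shows that a subtree in which every node is exposed to cancellation is nearly constant. The loss is a constant factor for each halving of the subtree's size, and is therefore polynomial in total.

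The closest earlier work, besides [AM91], is Hancock's algorithm for boolean read-$k$ trees under the uniform distribution [H93]. Other algorithms for trees use randomly perturbed product distributions [KST09] or, under unbiased distributions, local membership queries [AFK13]. Chandrasekaran and Klivans [CK25] learn logarithmic-size juntas under Markov random fields with randomly perturbed external fields. Like them, we first learn about the distribution and then use the labels. Recent work [CGMV26, FYYZ26] obtains quasi-polynomial algorithms for the much larger class $AC^0$ under graphical models with suitable mixing or sampling properties. Access to the conditional law of each variable is also the basis of "model-X" inference in statistics [CFJL18]. We know of no earlier polynomial-time algorithm for worst-case read-once trees from random examples of a general bounded-width Ising model.

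Section 2 gives definitions and explains how effects are measured. Section 3 contains the algorithm, and Section 4 applies it to Markov random fields. Section 5 proves the lower bounds, and Section 6 lists what remains open.

## 2 Preliminaries

Throughout, $n\ge2$, $0<\epsilon,\delta\le 1/2$, and $\log$ is to base 2.

- $D$ is a distribution on $Q_n=\{-1,1\}^n$. Expectations refer to $D$ unless stated otherwise, and $\|f\|=E|f|$. We write $x_{-i}$ for $x$ without its $i$th bit.
- A *sample* of $p:Q_n\to[0,1]$ is a pair $(x,y)$ with $x\sim D$, $y\in\{0,1\}$ and $E[y\mid x]=p(x)$. An *$\epsilon$-approximation* of $p$ is a function $\tilde p:Q_n\to[0,1]$ with $\|\tilde p-p\|\le\epsilon$.
- A *literal* $\ell$ is a condition $x_i=1$ or $x_i=-1$, and $\bar\ell$ is its negation. A *term* is a set of literals on distinct variables. We identify it with the indicator of their conjunction, write conjunctions as products, and put $D(T)=E[T]$.
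- For a node $v$ of the target tree, $T_v$ is the term on the path from the root to $v$, and $p_v$ is the function computed by the subtree at $v$. We assume that no variable is repeated on a path, since redundant tests can be deleted.
- The learner is given $k$ and an upper bound $L\ge2$ on the number of leaves. One may always take $L=kn+1$.

**Definition 2.1** *Let $g_i(x_{-i})=\Pr[x_i=1\mid x_{-i}]$ and $0<\alpha\le1/2$. A distribution of full support is* $\alpha$-unbiased *if $\alpha\le g_i\le1-\alpha$ everywhere, for every $i$. An* $\eta$-predictor *is a collection of functions $\tilde g_i(x_{-i})$ with $\|\tilde g_i-g_i\|\le\eta$ for every $i$.*

The learner knows $\alpha$. We clip each $\tilde g_i$ to $[\alpha,1-\alpha]$, which cannot increase its error, and count one evaluation as one step.

Let $\sigma$ be a term, and let $f\ge0$ not depend on the variables of $\sigma$. Conditioning on all bits but one, once for each literal, gives
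$$E[\sigma f]\ge\alpha^{|\sigma|}E[f],\qquad D(\sigma)\le(1-\alpha)^{|\sigma|}\le e^{-\alpha|\sigma|}.\tag{1}$$

Let $\partial_ip(x)$ be the value of $p$ with $x_i$ set to $1$, minus its value with $x_i$ set to $-1$. For a conjunction $\rho$ not involving $x_i$, the *effect of $x_i$ on $\rho$* is
$$G_i(\rho)=E[\rho\,\partial_ip].$$
It is zero if $\rho$ is contradictory.

**Lemma 2.2** *Given an $(\alpha^2\theta/2)$-predictor, any $M$ prescribed effects can all be estimated within $\theta$, with probability $1-\delta$, from $O(\alpha^{-2}\theta^{-2}\log(M/\delta))$ samples.*

PROOF. Let $w_i(x)=1/g_i$ if $x_i=1$, and $w_i(x)=-1/(1-g_i)$ otherwise. Then $E[yw_i\mid x_{-i}]=\partial_ip$, so $G_i(\rho)=E[y\rho w_i]$. Define $\tilde w_i$ in the same way from $\tilde g_i$. Since $|\tilde w_i-w_i|\le|\tilde g_i-g_i|/\alpha^2$, the mean of $y\rho\tilde w_i$ is within $\theta/2$ of $G_i(\rho)$. This variable is bounded by $1/\alpha$, so Hoeffding's inequality and a union bound finish the proof. □

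## 3 Probabilistic Trees with Boundedly Many Occurrences

Fix a read-$k$ tree $p$ and an $\alpha$-unbiased distribution $D$. We use the parameters
$$h=\lceil2\log L\rceil,\qquad \beta=\log(1+2\alpha^{-3}),\qquad \theta=\frac{\epsilon^2\alpha^{2h+4}}{12L^{\beta+3}},$$
$$d=\frac{\ln(1/\theta)}{\alpha},\qquad \zeta=\frac{2\theta L^{\beta+1}}{\alpha^2}.$$
Note that $1/\theta=\epsilon^{-2}L^{O(\log(1/\alpha))}$.

Let $\tilde G_i$ denote estimates of the effects, assumed for now to be within $\theta$ of the truth. The *closure* of a term $\rho$ with respect to $x_i$ is the set of literals whose violation appears to destroy the effect:
$$\mathrm{Cl}_i(\rho)=\{\ell \text{ not on } x_i:\ |\tilde G_i(\rho\,\bar\ell)|\le\theta\}.$$

The argument has three parts.

**(i)** A node can be separated from all other nodes with the same variable by $k-1$ literals. If its effect is close to constant, a closure reveals its path (Lemmas 3.1 and 3.2).

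**(ii)** Pruning the tree to the paths revealed in this way changes $p$ very little (Lemma 3.3).

**(iii)** A second round of closures finds the terms needed to write the pruned tree as a short linear combination (Lemma 3.5 and Claim 3.6).

**Lemma 3.1** *Let $v$ be labeled $x_i$, with children $v_1,v_2$. There is a term $\sigma_v\subseteq T_v$ with at most $k-1$ literals such that*
$$\sigma_v\,\partial_ip=\pm T_v\,(p_{v_1}-p_{v_2}).$$

PROOF. An input that meets no node labeled $x_i$ has $\partial_ip=0$. No path contains two such nodes. Hence $\partial_ip$ is the sum, over the nodes $u$ labeled $x_i$, of $T_u$ times the difference of the two subtrees of $u$.

For each such $u\ne v$, put into $\sigma_v$ the literal of $T_v$ at the node where the paths to $u$ and $v$ diverge. Then $\sigma_vT_u=0$ for $u\neq v$, while $\sigma_vT_v=T_v$. □

**Lemma 3.2** *Let $\rho$ and $B$ be terms not involving $x_i$. Suppose that $\rho\,\partial_ip=JB+e$, where $J$ is a constant and $e$ vanishes outside $B$. If*
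$$\alpha|J|D(B)>\|e\|+2\theta,$$
*then $\mathrm{Cl}_i(\rho)=B$.*

PROOF. If $\ell\in B$, then $G_i(\rho\bar\ell)=0$, so $\ell$ is in the closure. If $\ell\notin B$, then either $\bar\ell\in B$ or the variable of $\ell$ does not occur in $B$. In both cases $D(B\bar\ell)\ge\alpha D(B)$. Therefore $|G_i(\rho\bar\ell)|\ge\alpha|J|D(B)-\|e\|>2\theta$, and $\ell$ is not in the closure. □

To apply these lemmas we use the heavy-path decomposition of the tree [ST83].

- Name the children of an internal node $v$ so that the *light* child $v^-$ has no more leaves below it than the *heavy* child $v^+$.
- Let $c(v)$ be the label of the leaf reached from $v$ by always taking the light child. For internal $v$, put $J_v=c(v^+)-c(v^-)$ and $m_v=|J_v|D(T_v)$.
- Let $W(v)$ be the sum of $m_u$ over the internal nodes $u$ of the subtree at $v$, including $v$ itself. For a leaf, $W(v)=0$.
- If $v^+$ is internal, let $v'$ be its light child, and let $\mu_v$ be the literal leading from $v^+$ to $v'$. If $v^+$ is a leaf, let $v'=v^+$ and let $\mu_v$ be the empty term. In both cases $c(v')=c(v^+)$. Put $B_v=T_v\mu_v$.

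Along a downward path, $c$ is unchanged at a light edge and changes by $J_u$ at the heavy edge leaving $u$. Hence $T_v(p_v-c(v))=\sum_uJ_uT_{u^+}$, where $u$ ranges over the internal nodes of the subtree at $v$. It follows that
$$\|T_v(p_v-c(v))\|\le W(v).\tag{2}$$

Call an internal node $v$ *visible* if
$$\alpha^2m_v>\frac{W(v^-)+W(v')}{\alpha}+2\theta.\tag{3}$$
Define the *pruned tree* $q$ by replacing each maximal subtree with no visible node, rooted at $w$ say, by a leaf labeled $c(w)$.

**Lemma 3.3**

*(a) If $v$ is visible and labeled $x_i$, then $\mathrm{Cl}_i(\sigma_v\mu_v)=B_v$ and $|B_v|\le d$.*

*(b) $\|p-q\|\le\zeta$.*

PROOF. (a) When $\mu_v$ holds, $p_{v^+}=p_{v'}$. By Lemma 3.1,
$$\pm\sigma_v\mu_v\,\partial_ip=B_v(p_{v'}-p_{v^-})=J_vB_v+e,$$
where
$$e=B_v\,(p_{v'}-c(v'))-B_v\,(p_{v^-}-c(v^-)).$$
The functions $B_v|p_{v'}-c(v')|$ and $T_v|p_{v^-}-c(v^-)|$ do not depend on $x_i$. Adding one literal on $x_i$ turns $B_v$ into $T_{v'}$, and adding the opposite literal turns $T_v$ into $T_{v^-}$. Since $B_v\le T_v$ pointwise, (1) and (2) give
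$$\|e\|\le\frac{W(v')+W(v^-)}{\alpha}.$$
Also $D(B_v)\ge\alpha D(T_v)$, so (3) implies $\alpha|J_v|D(B_v)>\|e\|+2\theta$. Lemma 3.2 now identifies the closure. The same inequality gives $D(B_v)>\theta$, so $|B_v|\le d$ by (1).

(b) Suppose that the subtree at $w$ has no visible node, and that it has $N_w$ internal nodes and $L_w$ leaves. We show by induction that
$$W(w)\le\frac{2\theta}{\alpha^2}\,N_wL_w^{\beta}.\tag{4}$$
This is clear for a leaf. Otherwise let $w=v_1,\dots,v_t$ be the internal nodes met by following heavy children, and let $u_j=v_j^-$. Then $v_j'=u_{j+1}$ for $j<t$, and $v_t'$ is a leaf. Since (3) fails at each $v_j$,
$$\sum_{j}m_{v_j}\le\frac{2\theta t}{\alpha^2}+\frac{2}{\alpha^3}\sum_jW(u_j).$$
Adding $\sum_jW(u_j)$ to both sides gives
$$W(w)\le\frac{2\theta t}{\alpha^2}+2^\beta\sum_jW(u_j).$$
Each $u_j$ has at most $L_w/2$ leaves below it. By induction the right side is at most
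$$\frac{2\theta}{\alpha^2}\Big(t+L_w^\beta\sum_jN_{u_j}\Big)\le\frac{2\theta}{\alpha^2}N_wL_w^\beta,$$
which proves (4).

The pruned subtrees are disjoint and contain fewer than $L$ internal nodes in all. Summing (2) and (4) over them gives $\|p-q\|\le2\theta\alpha^{-2}L^{\beta+1}=\zeta$. □

**Remark 3.4**

A closure returns a path as an unordered set, whereas we need its prefixes. Trying all subsets costs $2^d$, which is polynomial for fixed $\alpha$ but has an exponent of order $\alpha^{-1}\log(1/\alpha)$. The next lemma lets us use only subsets of size at most $h$. The number of these is at most
$$\sum_{j\le h}\binom{\lfloor d\rfloor}{j}\le\alpha^{-h}(1+\alpha)^d\le\frac{\alpha^{-h}}{\theta}.\tag{5}$$

**Lemma 3.5** *There is a point $a\in Q_n$ such that, from every node of $q$, following the branches chosen by $a$ leads to a leaf in at most $h$ steps.*

PROOF. Choose $a$ uniformly. A walk longer than $h$ starts at an internal node and reaches another internal node after $h$ steps. There are fewer than $L^2$ such pairs of nodes. Each pair occurs with probability $2^{-h}\le L^{-2}$, because the variables on a path are distinct. So with positive probability none occurs. □

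The point $a$ is used only in the analysis. Each stage below uses fresh samples, and the first two estimate their effects by Lemma 2.2.

**ALGORITHM 1: Learns Read-$k$ Probabilistic Trees**

**Stage 1: Find paths.**

1. For every $i$ and every term $\rho$ with at most $k$ literals, none on $x_i$, compute $\mathrm{Cl}_i(\rho)$.
2. Let $\mathcal B$ consist of those closures that are terms with at most $d$ literals.
3. Let $\mathcal S$ consist of all terms with at most $h$ literals, all but at most one of which lie in a single member of $\mathcal B$.

**Stage 2: Find prefixes.**

1. Let $\mathcal T$ initially contain only the empty term.
2. Go through every $i$, every term $\sigma$ with at most $k-1$ literals, and all $\lambda,\lambda'\in\mathcal S$ such that $\sigma\lambda\lambda'$ is a term not involving $x_i$. Compute
$$T=\mathrm{Cl}_i(\sigma\lambda\lambda')\setminus(\lambda\cup\lambda').$$
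3. Whenever $T$ is a term, add to $\mathcal T$ both of its extensions by a literal on $x_i$.

**Stage 3: Fit.**

1. Among the functions $g=\sum_{T\in\mathcal T}c_TT$ with $\sum_T|c_T|\le L$, minimize the empirical mean of $(g-y)^2$ to within $\epsilon^2/4$.
2. Output $g$ clipped to $[0,1]$.

**Claim 3.6** *Suppose that all estimates in Stages 1 and 2 are within $\theta$. Then some $f=\sum_{T\in\mathcal T}c_TT$ has $\sum_T|c_T|\le L$ and $E(f-p)^2\le\epsilon^2/2$.*

PROOF. Fix $a$ as in Lemma 3.5. For a node $w$ of $q$, follow $a$ from $w$ to a leaf of $q$. Let $b(w)$ be the label of this leaf and $\lambda(w)$ the set of literals traversed.

For an internal node $u$ of $q$, let $u^0$ be the child chosen by $a$ and $u^1$ the other child. Put $I_u=b(u^1)-b(u^0)$. Since $b(u)=b(u^0)$, telescoping along paths gives
$$q=b(\mathrm{root})+\sum_uI_uT_{u^1}.\tag{6}$$
Call $u$ *large* if $|I_u|D(T_u)>2\zeta\alpha^{-2h-2}$. We show that $T_{u^1}\in\mathcal T$ for every large $u$. Let $x_i$ be the label of $u$.

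First, $\lambda(u^0)$ and $\lambda(u^1)$ belong to $\mathcal S$. Each has at most $h$ literals and is contained in $T_z$ for some leaf $z$ of $q$. The parent of $z$ survived the pruning, so its subtree contains a visible node $v$. Thus all literals of $T_z$, except possibly the last, lie in $B_v$. By Lemma 3.3(a), $B_v\in\mathcal B$.

Next let $\lambda_u=\lambda(u^0)\lambda(u^1)$. This is a term, because $a$ satisfies both factors. It has at most $2h$ literals, none on $x_i$ or on a variable of $T_u$. When it holds, the subtrees $q_{u^0}$ and $q_{u^1}$ take the values $b(u^0)$ and $b(u^1)$. Lemma 3.1, applied in the original tree, therefore gives
$$\pm\sigma_u\lambda_u\,\partial_ip=I_uT_u\lambda_u+e,\qquad e=T_u\lambda_u\big[(p_{u^1}-q_{u^1})-(p_{u^0}-q_{u^0})\big].$$
By (1) and Lemma 3.3(b),
$$\|e\|\le\frac{\|T_{u^1}(p-q)\|+\|T_{u^0}(p-q)\|}{\alpha}\le\frac\zeta\alpha.$$
Since $u$ is large and $\zeta\ge2\theta$,
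$$\alpha|I_u|D(T_u\lambda_u)\ge\alpha^{2h+1}|I_u|D(T_u)>\frac{2\zeta}{\alpha}\ge\|e\|+2\theta.$$
Lemma 3.2 gives $\mathrm{Cl}_i(\sigma_u\lambda_u)=T_u\lambda_u$. Stage 2 removes $\lambda_u$, obtains $T_u$, and adds $T_{u^1}$ to $\mathcal T$.

Let $f$ be the right side of (6) with the sum restricted to large nodes. It has at most $L$ coefficients, each in $[-1,1]$, and
$$\|f-p\|\le\zeta+2L\zeta\alpha^{-2h-2}\le3L\zeta\alpha^{-2h-2}=\frac{\epsilon^2}{2L}.$$
Finally, $|f-p|\le|b(\mathrm{root})-p|+(L-1)\le L$ everywhere. Hence $E(f-p)^2\le\epsilon^2/2$. □

**Claim 3.7** *If the conclusion of Claim 3.6 holds, then with $O(L^4\epsilon^{-4}\log(|\mathcal T|/\delta))$ samples Stage 3 outputs an $\epsilon$-approximation with probability at least $1-\delta/3$.*

PROOF. With this probability, the empirical means of all $TT'$ and $yT$, for $T,T'\in\mathcal T$, are within $\epsilon^2/(16L^2)$ of their expectations. For every admissible $g$, the empirical mean of $g^2-2yg$ is then within $\epsilon^2/8$ of
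$$E[g^2-2yg]=E(g-p)^2-E[p^2].$$
The chosen $g$ therefore satisfies
$$E(g-p)^2\le\frac{\epsilon^2}{2}+2\cdot\frac{\epsilon^2}{8}+\frac{\epsilon^2}{4}=\epsilon^2.$$
Clipping does not increase the error, and Cauchy–Schwarz gives the claim. □

It remains to count steps. Stage 1 computes at most $n(2n+1)^k$ closures, each from fewer than $2n$ effects. By (5),
$$|\mathcal S|\le n(2n+1)^{k+1}\alpha^{-h}/\theta.$$
Stage 2 computes at most $n(2n+1)^{k-1}|\mathcal S|^2$ closures. Stage 3 is a convex quadratic program of size polynomial in $|\mathcal T|$ and the number of samples. Allowing failure probability $\delta/3$ in each stage, we have proved the main theorem.

**Theorem 3.8** *Let $D$ be any $\alpha$-unbiased distribution, and let $p$ be any read-$k$ probabilistic decision tree with at most $L$ leaves. Suppose that Algorithm 1 is given samples of $p$ and an $\eta$-predictor, where $\eta=\alpha^2\theta/2=\epsilon^2L^{-O(\log(1/\alpha))}$. Then it outputs an $\epsilon$-approximation of $p$ with probability at least $1-\delta$, in time*
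$$n^{O(k)}\,L^{O(\log(1/\alpha))}\,\mathrm{poly}(1/\epsilon,\log(1/\delta)).$$
*It uses $L^{O(\log(1/\alpha))}\epsilon^{-O(1)}(k\log n+\log(1/\delta))$ samples. All implied constants are absolute.*

## 4 Markov Random Fields

An exact predictor is available whenever $D(x)$ can be computed up to a normalizing constant, since $g_i$ depends only on the ratio of two probabilities. Theorem 3.8 thus applies directly to explicitly given unbiased mixtures of product distributions and hidden Markov models. For Markov random fields, the distribution need not be given.

A *Markov random field of order $t$ and width $\Lambda$* is a distribution of the form
$$D(x)\propto\exp\Big(\sum_{|S|\le t}H_S\prod_{j\in S}x_j\Big),\qquad \sum_{S\ni i}|H_S|\le\Lambda\ \text{ for all } i.$$
Ising models are the case $t=2$. With $u(z)=1/(1+e^{-z})$, we have
$$g_i(x_{-i})=u\Big(2\sum_{S\ni i}H_S\prod_{j\in S\setminus\{i\}}x_j\Big).\tag{7}$$
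So $D$ is $\alpha$-unbiased for $\alpha=1/(1+e^{2\Lambda})$, and $\log(1/\alpha)=O(1+\Lambda)$.

We use the following theorem of Klivans and Meka [KM17, Theorem 3.1]. Suppose that $(X,Z)\in[-1,1]^N\times\{0,1\}$ satisfies $E[Z\mid X]=u(w\cdot X)$, where $\sum_j|w_j|\le A$ and $A$ is known. From $M=O(A^2\gamma^{-2}\log(N/(\delta\gamma)))$ samples, and in time $O(NM)$, one can find $w'$ such that, with probability $1-\delta$,
$$E\big(u(w'\cdot X)-u(w\cdot X)\big)^2\le\gamma.$$

Apply this for each $i$, with $Z=(1+x_i)/2$ and with $X$ the vector of monomials of degree less than $t$ in $x_{-i}$. By (7) we may take $A=2\Lambda$. Choose $\gamma=\eta^2$ and failure probability $\delta/(2n)$. By Cauchy–Schwarz this yields an $\eta$-predictor with probability $1-\delta/2$. Passing it to Algorithm 1 gives the following.

**Theorem 4.1** *Under an unknown Markov random field of order at most $t$ and width at most $\Lambda$, read-$k$ probabilistic decision trees with at most $L$ leaves are learnable from random samples alone in time*
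$$n^{O(k+t)}\,L^{O(1+\Lambda)}\,\mathrm{poly}(1/\epsilon,\log(1/\delta)).$$
*For all fixed $k$, $t$ and $\Lambda$, this is polynomial time.*

The algorithm never generates samples from the field or computes its partition function, so phase transitions play no part in the bound.

## 5 Limits to Generalization

In the statistical query model [K98], the learner submits functions $\phi(x,y)\in[-1,1]$ and receives their expectations within a tolerance $\tau$. Algorithm 1 can be run in this model. Its first two stages use only expectations, and the third is a convex problem whose gradients are expectations.

All targets in this section are boolean. We put $Y=2y-1$ and write a query as $\phi_0(x)+Y\phi_1(x)$. Given a reference distribution $D_0$, the *reference value* of a query is $E_{D_0}[\phi_0]$, its expectation when the label is a fair coin. Its *deviation* on an instance $(D,p)$ is its true expectation minus its reference value.

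Call a family of instances *$\tau$-hard* if every algorithm making at most $1/\tau$ queries of tolerance $\tau$ has, on some instance and for some legal answers, error at least $1/2-\tau$ with probability at least $1-6\tau$. The next lemma is the standard argument, going back to [BFJKMR94].

**Lemma 5.1** *Suppose that $\tau\le1$ and that, for a random instance from a family, each fixed query has absolute deviation greater than $\tau$ with probability at most $3\tau^2$. Then the family is $\tau$-hard.*

PROOF. Fix the learner's coins and answer with reference values. The queries and the output $\tilde p$ then do not depend on the instance. Append the query $|\tilde p(x)-y|$, whose reference value is $1/2$ and whose true value is $\|\tilde p-p\|$. With probability at least $1-3\tau^2(1+1/\tau)\ge1-6\tau$, all these queries deviate by at most $\tau$. In that event the answers are legal and the error is at least $1/2-\tau$. Averaging over the coins gives the required instance. □

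We first show that the predictor cannot be dropped. A deep read-once tree has little weight on low frequencies, and a slight change in the distribution can cancel that weight exactly. We then hide the tree among irrelevant variables, as in other moment-matching lower bounds [DKS17].

**Theorem 5.2** *For large $n$, boolean read-once trees under unknown distributions satisfying $|2^nD(x)-1|\le n^{-1/6}$ for all $x$ form a $\tau$-hard family, with $\tau=n^{-\Omega(\log n)}$.*

PROOF. In this proof, expectations, inner products and the norms $\|\cdot\|_j$ are uniform. Let $m=\lfloor\frac12\log n\rfloor-1$ and $r=\lfloor m/100\rfloor$. Take a complete tree with internal nodes at depths $0,\dots,m$, each with its own variable. It uses $K<2^{m+1}\le\sqrt n$ variables. Let $F\in\{-1,1\}$ be the value of the last variable read. The target is $(1+F)/2$.

We have $F=\sum_vT_vx_v$, summed over the $2^m$ nodes at depth $m$, where $x_v$ is the variable at $v$. Each summand has one Fourier coefficient $\pm2^{-m}$ for each subset of its path, and different summands have disjoint spectra. Let $\omega$ be the 2-norm of the part of $F$ of degree at most $2r$. The binary entropy of $0.02$ is less than $0.15$, so
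$$\omega^2\le2^{-m}\sum_{j\le2r}\binom mj\le2^{-0.85m},\qquad\text{and hence}\qquad 3^r\omega\le2^{-0.4m}.$$

Let $P,Q$ be polynomials of degree at most $r$ in the $K$ variables. Put $Z=P+FQ$ and $A^2=\|P\|_2^2+\|Q\|_2^2$. Bonami's inequality [O14, Chapter 9] states that $\|P\|_4\le3^{r/2}\|P\|_2$, and likewise for $Q$. Therefore
$$|E[FPQ]|\le\omega\|PQ\|_2\le3^r\omega\|P\|_2\|Q\|_2.$$
For large $n$ it follows that $\|Z\|_2^2\ge A^2/2$. Also $\|Z\|_4^2\le2\cdot3^rA^2$. By Hölder's inequality,
$$\|Z\|_1\ge\frac{\|Z\|_2^3}{\|Z\|_4^2}\ge\frac{A}{6\cdot3^r}.$$

In particular $Z$ determines $P$ and $Q$, so $Z\mapsto-E[FQ]$ is a well-defined linear functional. It satisfies
$$|E[FQ]|\le\omega A\le6\cdot2^{-0.4m}\|Z\|_1\le n^{-1/6}\|Z\|_1$$
for large $n$. By the Hahn–Banach theorem there is a function $\xi$ of the $K$ variables, with $|\xi|\le n^{-1/6}$, such that
$$E[\xi P]=0,\qquad E[(1+\xi)FQ]=0$$
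for all such $P,Q$. Thus $1+\xi$ is a probability density. Neither $\xi$ nor $(1+\xi)F$ has a nonzero Fourier coefficient of degree at most $r$.

Place the $K$ variables among the $n$ coordinates by a uniformly random injection, with image $I$. Let $D$ have density $1+\xi$, and let $D_0$ be uniform. The deviation of a query is
$$\langle\xi,\phi_0\rangle+\langle(1+\xi)F,\phi_1\rangle.$$
Since $\|\xi\|_2^2+\|1+\xi\|_2^2\le3$, Cauchy–Schwarz bounds its square by
$$3\sum_{S\subseteq I,\ |S|>r}\big(\hat\phi_0(S)^2+\hat\phi_1(S)^2\big).$$
A fixed $S$ lies in $I$ with probability at most $(K/n)^{|S|}\le n^{-|S|/2}$, and $\|\phi_0\|_2^2+\|\phi_1\|_2^2\le1$. So the mean squared deviation is at most $3n^{-(r+1)/2}$. Markov's inequality and Lemma 5.1 finish the proof, with $\tau=n^{-(r+1)/8}$. □

On these instances the constant $1/2$ is an $n^{-1/6}$-predictor. Hence Theorem 3.8 has to ask for polynomially small prediction error.

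Next we show that the exponent must depend on $\alpha$, even when $D$ is known.

**Theorem 5.3** *Fix $\alpha\le1/16$. For large $n$ there is a single $\alpha$-unbiased distribution, with efficiently computable conditional probabilities, under which boolean read-once trees form a $\tau$-hard family with $\tau=n^{-\Omega(\sqrt{\log(1/\alpha)})}$.*

PROOF. Let $N=\lfloor\sqrt n\rfloor$, and form $N$ groups of $N$ variables. Draw a hidden uniform $z\in Q_N$. Given $z$, each variable of group $j$ independently equals $z_j$ with probability $1-\alpha$. Leftover variables are uniform and independent. This distribution $D=D_0$ is $\alpha$-unbiased, and Bayes' rule gives its conditional probabilities.

Let $t=\lceil\sqrt{\log(1/\alpha)}\rceil$, and let $R$ be the largest odd integer not exceeding $(\log N)/t$. For a set $S$ of $t$ groups, build a complete tree that reads $R$ variables from each group of $S$ in turn. Its output $Y$ is the product of the $t$ majorities. It has fewer than $2^{tR}\le N$ internal nodes, so each node can have its own variable.

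Given $z$, the answers along the path are independent noisy copies. Each majority is therefore wrong with probability at most
$$2^R\alpha^{R/2}\le\alpha^{R/4}\le N^{-t/32},$$
using $\log(1/\alpha)\ge t^2/4$ and $R\ge(\log N)/(2t)$. Thus $Y=\prod_{j\in S}z_j$ except with probability at most $tN^{-t/32}$.

Let $\tau=N^{-t/64}$ and $\psi(z)=E[\phi_1(x)\mid z]$. For large $n$, the deviation of a query is within $\tau/2$ of $\hat\psi(S)$. By Parseval's identity, at most $4/\tau^2$ sets have $|\hat\psi(S)|>\tau/2$. For large $n$ this is less than a $\tau^2$ fraction of all $\binom Nt$ sets. Lemma 5.1 applies. □

The dependence on $k$ cannot be removed either. A parity of $\lfloor\log k\rfloor+1$ variables is a read-$k$ tree. For fixed $k$, the parity lower bound of [BFJKMR94] therefore gives complexity $n^{\Omega(\log k)}$ already under the uniform distribution.

## 6 Summary and Open Problems

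Probabilistic trees with boundedly many occurrences of each variable are learnable in polynomial time under every unbiased distribution whose bits can be predicted. This includes all Markov random fields of bounded order and width. For statistical query algorithms, bounded occurrence, unbiasedness and prediction are each needed.

The exponents are not settled. Our upper bound is linear in $k$ and in $\log(1/\alpha)$, while the lower bounds are of order $\log k$ and $\sqrt{\log(1/\alpha)}$. Theorem 5.2 concerns statistical queries only, and it would be good to base it on a cryptographic assumption.

The algorithm also does not cover convex combinations of trees that share variables. Lemma 3.1 relies on two occurrences of a variable being reached by disjoint sets of inputs, which fails when they lie in different trees. We do not know whether the average of two read-once trees is learnable in polynomial time under every Ising model of bounded width.
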